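# ON THE TERMINATION THEOREM FOR GILBERT'S PIECEWISE LINE-SEARCH: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert's piecewise line-search seeks a point satisfying reduced Wolfe conditions for an equality constrained problem on an open set. Assume continuously differentiable data, bounded tangent bases and right inverses, and safeguarded scaling factors and trial steps. Gilbert's theorem then says that the search stops, either at such a point or by one of two early exits, unless the merit function tends to $-\infty$ or the search points converge to the boundary of the domain. We give a short proof of the full statement. It rests on one lemma, which accepts every step of small predicted decrease along a sufficiently steep direction. The same lemma proves Gilbert's global convergence alternative for bounded, uniformly positive definite matrices, with uniformly continuous derivatives in place of Lipschitz continuous ones.

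**Key words.** Armijo condition, equality constraints, exact penalty function, finite termination, piecewise line-search, reduced quasi-Newton method, Wolfe conditions

**AMS subject classifications.** Primary, 49M37; Secondary, 65K05, 90C30

## 1. Introduction

A step satisfying Wolfe's conditions [12] does two things for a quasi-Newton method without constraints. It lowers the objective function, and it produces the positive curvature that the BFGS formula needs to preserve positive definiteness. Gilbert [7] showed how to obtain both effects for the problem

$$\min\{f(x) : c(x)=0,\ x\in\Omega\}, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R$, $c:\Omega\to\mathbb R^m$, and $m<n$.

Let $g$ be the reduced gradient and let

$$\Theta_\sigma(x)=f(x)+\sigma\|c(x)\|$$

be the merit function. Given a point $x$ and a positive definite matrix $B$, Gilbert's *piecewise line-search* (PLS) fixes the reduced direction $h=-B^{-1}g(x)$. It then follows a polygonal path, looking for a point $x_+$ that satisfies the *reduced Wolfe conditions*

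$$\Theta_\sigma(x_+)\le\Theta_\sigma(x)+\omega_1\nu(\alpha), \tag{1.2}$$

$$g(x_+)^\top h\ge\omega_2\,g(x)^\top h. \tag{1.3}$$

Here $\alpha$ is the total step-size and $\nu$ is a forcing function built along with the path. The main result of [7], its Proposition 3.8, describes when this search terminates. A companion result, its Proposition 4.2, concerns the global convergence of the resulting method. We prove both.

The termination proof in [7] establishes the convergence of the forced decreases, the total decreases, and the values of the forcing function. It sums two series to obtain a limit point and extracts a subsequence to obtain a limit direction. It then takes two successive limits in the rejected descent inequalities, so as to contradict the sign of a directional derivative. Global convergence has an independent proof, which treats trial points outside $\Omega$ separately and uses expansions with quadratic remainders.

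We keep Gilbert's strategy of showing that an infinite search with finite total decrease converges and that its limit cannot be interior. The simplification is to base everything on the inequality

$$\Delta\ge\kappa\,(1+|d|), \tag{1.4}$$

where $d$ is a search direction, $\Delta=-\Theta_\sigma'(x;d)$, and $\kappa>0$ does not depend on the stage. The inequality holds as long as the curvature condition (1.3) keeps failing. It says that the predicted decrease $s\Delta$ controls both the step-size $s$ and the displacement $s|d|$. For accepted steps, this makes the path have finite length. For trial steps, it shows that a small value of $s\Delta$ guarantees acceptance (Lemma 2.1). No limit direction, subsequence, or limit of rejected inequalities is needed, and global convergence follows from the same lemma.

A purely longitudinal version of the search appeared in [6]. Related searches are studied in [8] and, for the SQP method, by Armand and Gilbert [2]. Our comparison is with [7], which contains the only proof of these statements known to us. We have not examined the proofs for those variants.

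The tools we use are classical. Estimate (2.3) below is the usual linearization bound for an exact penalty function; see Han [10], and Goyens and Feppon [9] for a recent version under Lipschitz hypotheses. Bounding Armijo steps through a modulus of continuity is a technique found in Ortega and Rheinboldt [11], and comparing actual with predicted decrease is standard for trust regions [5]. Deducing convergence from a decrease that dominates the displacement is familiar from Caristi [4] and from Absil, Mahony, and Andrews [1]. Finally, we write Gilbert's forcing function through averaged reference values, in the manner of Zhang and Hager [13].

Section 2 contains the hypotheses and the lemma. Section 3 describes the search and proves the termination theorem. Section 4 treats global convergence.

## 2. Hypotheses and notation

We write $|\cdot|$ for the Euclidean norms on $\mathbb R^n$ and $\mathbb R^{n-m}$. The norm $\|\cdot\|$ on $\mathbb R^m$ is arbitrary and its dual is $\|\cdot\|_D$. Matrices carry the induced norms. The constants $\omega_1\in(0,1)$, $\omega_2>0$, and $\bar\sigma>0$ are fixed. The following hypothesis holds throughout.

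**(H)** The functions $f$ and $c$ are of class $C^1$ on $\Omega$. At every $x\in\Omega$, the Jacobian $A(x)$ of $c$ has a right inverse $A^-(x)$, and the columns of $Z^-(x)$ form a basis of its null space. The norms of $A^-(x)$ and $Z^-(x)$ are at most a constant $M>0$.

The reduced gradient and the multiplier estimate are

$$g(x)=Z^-(x)^\top\nabla f(x),\qquad \lambda(x)=-A^-(x)^\top\nabla f(x).$$

Fix $\sigma>0$ and write $\Theta=\Theta_\sigma$. For a direction $d$ satisfying

$$c(x)+A(x)d=0, \tag{2.1}$$

set

$$\Delta=\Delta(x,d)=\sigma\|c(x)\|-\nabla f(x)^\top d. \tag{2.2}$$

When the closed ball of center $x$ and radius $r$ lies in $\Omega$, let

$$\operatorname{osc}(x,r)=\max_{|z-x|\le r}\Big(|\nabla f(z)-\nabla f(x)|+\sigma\|A(z)-A(x)\|\Big).$$

Otherwise let $\operatorname{osc}(x,r)=+\infty$. If $0\le s\le1$ and $\operatorname{osc}(x,s|d|)$ is finite, then

$$f(x+sd)=f(x)+s\nabla f(x)^\top d+\int_0^s\big(\nabla f(x+td)-\nabla f(x)\big)^\top d\,dt,$$

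$$c(x+sd)=(1-s)\,c(x)+\int_0^s\big(A(x+td)-A(x)\big)d\,dt.$$

The triangle inequality gives

$$\big|\Theta(x+sd)-\Theta(x)+s\Delta\big|\le s|d|\operatorname{osc}(x,s|d|). \tag{2.3}$$

In particular, $\Theta'(x;d)=-\Delta$. Following [3], we call $s>0$ an *Armijo step* if

$$x+sd\in\Omega\quad\text{and}\quad\Theta(x+sd)\le\Theta(x)-\omega_1s\Delta.$$

**LEMMA 2.1.** *Assume (H), and let $\kappa>0$ and $X\subset\Omega$. Suppose either that $X$ is compact, or that $X$ is at positive distance from the complement $\Omega^c$ and that $\nabla f$ and $A$ are uniformly continuous on $\Omega$. Then there is $\delta>0$ such that, whenever $x\in X$ and $d$ satisfy (2.1) and $\Delta\ge\kappa(1+|d|)$, every $s>0$ with $s\Delta\le\delta$ is an Armijo step.*

*Proof.* In both cases, uniform continuity on a neighborhood of $X$ gives $r\in(0,1]$ with $\operatorname{osc}(x,r)\le(1-\omega_1)\kappa$ for all $x\in X$. Take $\delta=\kappa r$. If $s\Delta\le\delta$, then $s(1+|d|)\le r$. Hence $x+sd\in\Omega$ and (2.3) applies, with a right-hand side at most $(1-\omega_1)\kappa s|d|\le(1-\omega_1)s\Delta$. $\square$

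All directions below have the form $d=\tau Z^-(x)h-A^-(x)c(x)$ with $\tau>0$, so they satisfy (2.1). They are used only at points where

$$\sigma\ge\|\lambda(x)\|_D+\bar\sigma. \tag{2.4}$$

Since $\nabla f(x)^\top d=\tau g(x)^\top h+\lambda(x)^\top c(x)$, we then have

$$\Delta\ge-\tau g(x)^\top h+\bar\sigma\|c(x)\|,\qquad |d|\le M\big(\tau|h|+\|c(x)\|\big). \tag{2.5}$$

## 3. The search algorithm

**3.1. Description.** The data are a point $x^0\in\Omega$ satisfying (2.4) and a symmetric positive definite matrix $B$ of order $n-m$. Put

$$h=-B^{-1}g(x^0),\qquad q=-g(x^0)^\top h\ge0,\qquad \ell^0=\Theta(x^0).$$

STAGE $i$ OF THE PLS ALGORITHM ($i=0,1,\dots$).

1. Choose $\tau^i>0$ and $\rho^i\in[0,1]$. Set
$$d^i=\tau^iZ^-(x^i)h-A^-(x^i)c(x^i),\qquad \Delta^i=\Delta(x^i,d^i),\qquad R^i=(1-\rho^i)\ell^i+\rho^i\Theta(x^i).$$
2. Try positive steps $s^{i,1}>s^{i,2}>\cdots$ in turn. Accept the first one, $s^i=s^{i,j_i}$, that satisfies
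$$x^i+sd^i\in\Omega\quad\text{and}\quad\Theta(x^i+sd^i)\le R^i-\omega_1s\Delta^i. \tag{3.1}$$
Set $x^{i+1}=x^i+s^id^i$ and $\ell^{i+1}=R^i-\omega_1s^i\Delta^i$.
3. If $i=0$ and the update criterion, which may be any rule, fails, stop.
4. If $g(x^{i+1})^\top h\ge-\omega_2q$, stop.
5. If (2.4) fails at $x^{i+1}$, stop. Otherwise begin stage $i+1$.

This is the algorithm of [7, sections 3.2 and 3.4], written with step increments and without the outer index $k$. Our $h$ is the vector $Z_kt_k$ of that paper. Its cumulative step-sizes are $\alpha^i=s^0+\dots+s^{i-1}$ and $\alpha^{i,j}=\alpha^i+s^{i,j}$. Its recursion [7, (3.25)] for the forcing function reads

$$\Theta(x^0)+\omega_1\nu^i(\alpha^i+s)=R^i-\omega_1s\Delta^i\qquad(s\ge0).$$

So the acceptance of $s^i$ gives (1.2) with $x=x^0$, $x_+=x^{i+1}$, $\nu=\nu^i$, and $\alpha=\alpha^{i+1}$. The test in step 4 is (1.3).

*Assumptions 3.1.* The scaling factors and trial steps obey the following rules.

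- (i) There are constants with $0<\tau_{\min}\le\tau^i\le\tau_{\max}$ for all $i$.
- (ii) For each $i$, $s^{i,j}\to0$ as $j\to\infty$.
- (iii) If there are infinitely many stages and $\sum_is^i<\infty$, then $j_i\to\infty$, the limit $\bar s^j=\lim_i s^{i,j}$ exists for each $j$, and $\bar s^j\to0$ as $j\to\infty$.

These are Assumptions 3.7 of [7], without the requirement $\bar s^j\ne0$, which we do not need. Rules (ii) and (iii) hold, for example, when $s^{i,j}=2^{1-j}$.

We record what follows directly from the construction. By (3.1) and the choice of $\ell^0$, we have $\Theta(x^i)\le\ell^i$, hence

$$\Theta(x^i)\le R^i\le\ell^i.$$

By the left inequality, *step 2 never rejects an Armijo step*. By the right inequality, $\ell^{i+1}\le\ell^i-\omega_1s^i\Delta^i$, and so

$$\Theta(x^{i+1})\le\Theta(x^0)-\omega_1\sum_{l=0}^is^l\Delta^l. \tag{3.2}$$

A stage $i\ge1$ begins only if steps 4 and 5 have not stopped the search at $x^i$. Therefore (2.5) gives, at every stage including stage 0,

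$$\Delta^i\ge\omega q\,\tau^i+\bar\sigma\|c(x^i)\|,\qquad\text{where }\omega=\min(1,\omega_2). \tag{3.3}$$

If $q=0$, then $h=0$ and the test in step 4 holds, so there is only one stage. If in addition $c(x^0)=0$, then $d^0=0$, $\Delta^0=0$, and the first trial is accepted. In every other case $\Theta'(x^i;d^i)=-\Delta^i<0$, so step 2 ends by Assumption 3.1 (ii). Each stage is thus well defined.

**3.2. Finite termination.** The following is Proposition 3.8 of [7].

**PROPOSITION 3.2.** *Assume (H), $\omega_1\in(0,1)$, and $\omega_2>0$. Let $x^0\in\Omega$ satisfy (2.4), let $B$ be symmetric positive definite, and run the PLS algorithm under Assumptions 3.1. Then one of the following holds.*

- (i) *The search stops after finitely many stages at a point of $\Omega$ satisfying (1.2) and (1.3), with $\alpha>0$.*
- (ii) *The search stops in step 3 or step 5 at a point of $\Omega$ satisfying (1.2), with $\alpha>0$.*
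- (iii) *The search generates an infinite sequence $\{x^i\}\subset\Omega$, and either $\Theta(x^i)\to-\infty$ or $\{x^i\}$ converges to a boundary point of $\Omega$.*

*Proof.* A search that stops gives (i) or (ii). Suppose that it does not stop, so that $q>0$, and that $\Theta(x^i)\not\to-\infty$. By (3.2), $\sum_is^i\Delta^i<\infty$. Comparing (3.3) with the bound on $|d^i|$ in (2.5) gives

$$\Delta^i\ge\kappa(1+|d^i|),\qquad\text{where }\kappa=\min\left\{\frac{\omega q}{1/\tau_{\min}+M|h|},\ \frac{\bar\sigma}{M}\right\}>0.$$

Hence $\sum_i\big(s^i+|x^{i+1}-x^i|\big)<\infty$. So $\{x^i\}$ has a limit $\bar x$ in the closure of $\Omega$, and Assumption 3.1 (iii) applies.

Suppose that $\bar x\in\Omega$. Then $X=\{\bar x,x^0,x^1,\dots\}$ is a compact subset of $\Omega$. The directions $d^i$ are bounded by (2.5), so the numbers $\Delta^i$ are bounded by (2.2). Lemma 2.1 therefore gives $s_*>0$ such that no stage rejects a trial step below $s_*$. Choose $j$ with $\bar s^j<s_*$. For large $i$ we have $s^{i,j}<s_*$, yet this trial is rejected because $j<j_i$. This contradiction shows that $\bar x$ is a boundary point. $\square$

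**3.3. A comment on the hypotheses.** The statement in [7] calls $f$ and $c$ differentiable, under a standing assumption that the data are smooth. Its proof uses the continuity of $g$ and $\lambda$. The following example, which is not needed elsewhere, shows that bare differentiability could not replace the $C^1$ hypothesis in (H).

On $\Omega=\mathbb R^2$, take $c(u,v)=v$ and $f(u,v)=-u/2+\psi(u)$, where

$$\psi(u)=u^2\quad(u\ge0),\qquad \psi(u)=\frac{u^2}{4\pi}\sin\frac{2\pi}{u}\quad(u<0).$$

The function $\psi$ is differentiable, and at each point $-3^{-i}$ it has value $0$ and derivative $-1/2$. Take $Z^-=(1,0)^\top$ and $A^-=(0,1)^\top$, so that $\lambda=0$. Start at $x^0=(-1,0)$ with $B=1$, $\sigma=\bar\sigma$, $\tau^i=\rho^i=1$, $\omega_1=\omega_2=1/2$, $s^{i,j}=2\cdot3^{-j}$, and an update criterion that always holds.

At $x^i=(-3^{-i},0)$ we have $d^i=(1,0)$ and $\Delta^i=1$, and (3.1) reads $\psi(s-3^{-i})\le0$. Thus $j_i=i+1$ and $x^{i+1}=(-3^{-i-1},0)$. The test in step 4 reads $-1\ge-1/2$ and always fails. Assumptions 3.1 hold, but the search is infinite and converges to an interior point with $\Theta(x^i)\to0$.

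## 4. Convergence result

At iteration $k\ge1$, the complete method runs the PLS from $x_k$ with a symmetric positive definite matrix $B_k$ and a penalty parameter $\sigma_k$. The point where the search stops is $x_{k+1}$. Write $g_k$, $c_k$, $\lambda_k$ for the values of $g$, $c$, $\lambda$ at $x_k$. As in [7], the penalty parameters satisfy

$$\begin{cases}
\sigma_k\ge\|\lambda_k\|_D+\bar\sigma\ \text{ for all }k,\\
\text{for large }k,\ \ \sigma_k=\sigma_{k-1}\text{ whenever }\sigma_{k-1}\ge\|\lambda_k\|_D+\bar\sigma,\\
\text{if }\{\sigma_k\}\text{ is bounded, it is eventually constant.}
\end{cases} \tag{4.1}$$

Only stage 0 of each search enters the argument. Let $\tau_k$, $d_k$, $\Delta_k$, and $s_k$ denote the quantities $\tau^0$, $d^0$, $\Delta^0$, and $s^0$ of the $k$th search.

*Assumptions 4.1.* There are constants $\varepsilon>0$ and $\beta\in(0,1)$ such that the following hold.

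- (i) The sequences $\{\tau_k\}$ and $\{1/\tau_k\}$ are bounded.
- (ii) In stage 0 of every search, the first trial step is at least $\varepsilon$.
- (iii) In that stage, each later trial step is at least $\beta$ times the preceding one.

The next statement is Proposition 4.2 of [7], with uniform continuity replacing Lipschitz continuity.

**PROPOSITION 4.2.** *Assume (H), with $\nabla f$ and $A$ uniformly continuous and $A^-$ continuous on $\Omega$. Suppose that the method generates an infinite sequence $\{x_k\}\subset\Omega$ under (4.1) and Assumptions 3.1 and 4.1, and that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. Then one of the following holds.*

- (i) *The sequence $\{\sigma_k\}$ is unbounded, and $\{x_k:\sigma_k\ne\sigma_{k-1}\}$ does not accumulate at any point of $\Omega$.*
- (ii) *The sequence $\{\sigma_k\}$ is eventually constant, and at least one of the following is true:*
  - (a) *$g_k\to0$ and $c_k\to0$;*
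  - (b) *$\Theta_{\sigma_k}(x_k)\to-\infty$;*
  - (c) *$\liminf_k\operatorname{dist}(x_k,\Omega^c)=0$.*

*Proof.* The unbounded case is handled as in [7]. For large $k$, a change of the penalty parameter implies $\sigma_{k-1}<\|\lambda_k\|_D+\bar\sigma\le\sigma_k$. So if $\{\sigma_k\}$ is unbounded, it tends to infinity, and $\|\lambda_k\|_D\to\infty$ along the indices of change. The continuity of $\lambda$ gives (i).

Otherwise, after discarding finitely many iterations, $\sigma_k=\sigma$ for all $k$. Suppose that (b) and (c) fail. By (3.2), $\Theta(x_{k+1})\le\Theta(x_k)-\omega_1s_k\Delta_k$, so $s_k\Delta_k\to0$. Also, $X=\{x_k\}$ is at positive distance from $\Omega^c$. By (2.5) with $h=-B_k^{-1}g_k$, and the bounds on $B_k^{\pm1}$ and $\tau_k^{\pm1}$, there is a constant $C$ such that

$$|g_k|^2+\|c_k\|\le C\Delta_k,\qquad |d_k|\le C\big(|g_k|+\|c_k\|\big)\le C(1+C\Delta_k). \tag{4.2}$$

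Fix $\eta>0$ and consider the indices $k$ with $\Delta_k\ge\eta$. For these indices, $1+|d_k|\le\big((1+C)/\eta+C^2\big)\Delta_k$, so Lemma 2.1 supplies a single $\delta>0$ for all of them. If $s_k$ is the first trial, then $s_k\Delta_k\ge\varepsilon\eta$. If not, a trial $s\le s_k/\beta$ was rejected, and $s_k\Delta_k\ge\beta s\Delta_k>\beta\delta$. Since $s_k\Delta_k\to0$, there are only finitely many such indices. Hence $\Delta_k\to0$, and (4.2) gives (a). $\square$

## 5. Conclusions

Gilbert's termination and convergence results have a common cause. Inequality (1.4) holds uniformly while the curvature test fails within one search. It also holds uniformly over the outer iterations whose rate of decrease stays away from zero. In both settings Lemma 2.1 prevents the backtracking from stalling.

The proofs also cover the search with resetting of [7, section 3.6], which replaces the right-hand side in step 4 by $\omega_2\min_{0\le l\le i}g(x^l)^\top h$. Whenever this weaker test fails, the original one fails too, so (3.3) remains true. Propositions 3.2 and 4.2 therefore hold for that variant, with its test in place of (1.3).
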